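# AN ORDER OF DEFLATION FOR REAL POLYNOMIALS WITH POLYNOMIAL GROWTH OF CONDITION NUMBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deflation can turn a well-conditioned polynomial into an exponentially ill-conditioned one. We ask whether a suitable order of deflation always prevents this. We prove that the real linear and quadratic factors of any real polynomial of degree $n\ge2$ with nonzero constant term can be removed in such an order that the condition number of each simple zero grows by at most a factor $n^C$, where $C$ is an absolute constant. For deflation by complex linear factors the bound is $n^3$. In neither case is an exponent below 1 possible. These are existence theorems, and the orders depend on the zeros.

We also study the random shift of the Jenkins–Traub real algorithm, in exact arithmetic and with a sufficiently long second stage. On $z^n-1$ it produces exponential growth with probability tending to 1.

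**TABLE OF CONTENTS**

1. Introduction
2. Growth factors and Lebesgue functions
3. Deflation by complex linear factors
4. Regularized products
5. An extremal function
6. Deflation by real linear and quadratic factors
7. The roots of unity
8. Computational remarks

## 1. Introduction

We study the order in which to divide out the factors of a polynomial
$$P(z)=\prod_{i=1}^n(z-\rho_i),\qquad n\ge2,\quad P(0)\ne0.$$
For $F(z)=\sum f_iz^i$ let $\|F\|_r=\sum|f_i|r^i$. The condition number of a simple zero $\rho\neq0$ of $F$, under relative changes in the coefficients, is
$$\kappa(F,\rho)=\frac{\|F\|_{|\rho|}}{|\rho F'(\rho)|}.$$
At each stage of a deflation we have $P=RQ$, where $R$ is the product of the monic factors already removed. For a zero $\rho$ of $Q$ define
$$g(R,\rho)=\frac{|R(\rho)|\,\|Q\|_{|\rho|}}{\|P\|_{|\rho|}}.$$
If $\rho$ is a simple zero of $P$, then $P'(\rho)=R(\rho)Q'(\rho)$, and so
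$$\kappa(Q,\rho)=g(R,\rho)\,\kappa(P,\rho).\tag{1.1}$$
The *growth factor* $\Gamma$ of an order of deflation is the maximum of $g(R,\rho)$ over all stages and all remaining zeros.

Wilkinson [13, p. 64] observed that $z^n-1$ is well-conditioned but has badly conditioned factors. Jenkins and Traub [4] remove zeros roughly by increasing modulus and use a random shift to scatter their arguments. They report in [4, §10] that this handles $z^n-1$ in practice, but fails on examples of Businger whose zeros lie on two half-circles. This leads us to ask whether some polynomials are bad for *every* order. We prove the following.

(i) Every real $P$ has an order of its real irreducible factors with $\Gamma\le n^C$, where $C$ is absolute. Nothing is assumed about the moduli, the separation or the condition of the zeros.

(ii) Every complex $P$ has an order of its linear factors with $\Gamma\le n^3$.

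(iii) For $z^n-1$, $n\ge3$, every order of either kind has $\Gamma\ge n/4$.

(iv) For $z^n-1$ and large $n$, the mathematical algorithm of [4], with a sufficiently long second stage, has $\Gamma\ge e^{cn}$ with probability at least $1-e^{-cn}$, where $c>0$ is absolute.

The errors made in dividing out a zero are studied by Peters and Wilkinson [7] and by Navarrete and Viswanath [6]. Implicit deflation [3] avoids forming the quotients at all. For the reverse task of multiplying out linear factors, Calvetti and Reichel [2] recommend the Leja order. Estimates for Leja points, such as those of [1] and [12], concern a fixed compact set and are not uniform over finite sets of zeros. We know of no earlier subexponential bound on $\Gamma$ that holds for all polynomials.

The closest work is that of Shah and Urschel [10]. They show that some row permutation always gives polynomial growth in Gaussian elimination, using nested volume sampling and a theorem of Lyons [5]. Our Lemma 3.1 is their argument applied to a Vandermonde matrix. Once deflation has been connected with interpolation, it gives (ii).

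It does not give (i), because real arithmetic forces conjugate rows to stay together. For general matrices such a constraint can be fatal. If a $4\times4$ permutation matrix has first columns $e_1,e_3$, and its rows are tied in the pairs $\{1,2\}$ and $\{3,4\}$, then both admissible leading $2\times2$ blocks are singular. Most of this paper is devoted to the real case.

The connection with interpolation is made in §2, and (ii) is proved in §3. Sections 4 and 5 prepare for the proof of (i) in §6. We prove (iii) and (iv) in §7 and discuss computation in §8.

## 2. Growth factors and Lebesgue functions

We begin with an elementary bound for one division.

**LEMMA 2.1.** *If $\deg F\le n$, $F(\zeta)=0$ and $\zeta\ne0$, then for all $r>0$,*
$$\left\|\frac{F}{z-\zeta}\right\|_r\le\frac{n\|F\|_r}{\max(r,|\zeta|)}.$$

*Proof.* The coefficient of $z^i$ in the quotient, $0\le i<n$, is
$$b_i=\sum_{j>i}f_j\zeta^{j-i-1}=-\sum_{j\le i}f_j\zeta^{j-i-1}.$$
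Use the first sum if $|\zeta|\le r$ and the second otherwise. In both cases $|b_i|r^i\le\|F\|_r/\max(r,|\zeta|)$. ∎

For a finite set $S$ let $F_S(z)=\prod_{\zeta\in S}(z-\zeta)$. If $S$ is nonempty, its Lagrange polynomials and its Lebesgue function are
$$\ell_\zeta(z)=\frac{F_S(z)}{(z-\zeta)F_S'(\zeta)},\qquad\Lambda_S(z)=\sum_{\zeta\in S}|\ell_\zeta(z)|.$$
Multiplying $\sum\ell_\zeta(z)=1$ by $F_S(y)$ gives the polynomial identity
$$F_S(y)=\sum_{\zeta\in S}\ell_\zeta(y)(y-\zeta)\frac{F_S(z)}{z-\zeta}.\tag{2.1}$$

**LEMMA 2.2.** *If $P=F_SQ$, $S\neq\emptyset$ and $Q(\rho)=0$, then $g(F_S,\rho)\le2n\Lambda_S(\rho)$.*

*Proof.* Put $y=\rho$ in (2.1) and multiply by $Q(z)$:
$$F_S(\rho)Q(z)=\sum_{\zeta\in S}\ell_\zeta(\rho)(\rho-\zeta)\frac{P(z)}{z-\zeta}.$$
Take norms with $r=|\rho|$. Lemma 2.1 and $|\rho-\zeta|\le2\max(r,|\zeta|)$ give the result. ∎

## 3. Deflation by complex linear factors

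Let $\Delta(S)$ be the product of the distances between the unordered pairs of points of $S$.

**LEMMA 3.1.** *Any set $Y$ of $N$ complex numbers can be ordered so that $\Lambda_S(y)\le N^2/3$ for every nonempty initial segment $S$ and every $y\in Y\setminus S$.*

*Proof.* A $k$-dimensional subspace of $\mathbb C^Y$ defines a random $k$-subset of $Y$. The probability of $S$ is the squared modulus of the minor with rows $S$ in a matrix whose columns are an orthonormal basis of the subspace. Lyons [5] proved that if one subspace is contained in another, then the first random set is stochastically dominated by the second. By Strassen's theorem [11], the two sets can then be coupled so that the first is contained in the second.

Apply this successively to the spaces of polynomials of degree less than $k$, restricted to $Y$. We obtain a random chain $S_1\subset\dots\subset S_N=Y$ in which the probability of $S_k=S$ is proportional to $\Delta(S)^2$.

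For $\zeta\in S$ and $y\notin S$ we have $|\ell_\zeta(y)|=\Delta(S')/\Delta(S)$, where $S'$ is $S$ with $\zeta$ replaced by $y$. Each $k$-set $S'$ arises from exactly $k(N-k)$ triples $(S,\zeta,y)$. Hence
$$\mathbb E\sum_{y\notin S_k}\sum_{\zeta\in S_k}|\ell_\zeta(y)|^2=k(N-k).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{k=1}^{N-1}\sum_{y\notin S_k}\Lambda_{S_k}(y)^2\le\sum_{k=1}^{N-1}k^2(N-k)=\frac{N^2(N^2-1)}{12}.$$
For some chain the sum does not exceed its mean, and this chain gives the order. ∎

**THEOREM 3.1.** *The linear factors of any complex $P$ can be removed in an order with $\Gamma\le n^3$.*

*Proof.* If the zeros are distinct, combine Lemmas 2.2 and 3.1, noting that $g(1,\rho)=1$. For each of the finitely many orders, $\Gamma$ is a continuous function of the labeled zeros. The general case follows by taking a limit. ∎

## 4. Regularized products

In §§4–6 the polynomial $P$ is real. We write $a\lesssim b$ if $a\le n^Cb$ for an absolute constant $C$, and $a\approx b$ if also $b\lesssim a$. Constants in $O(\cdot)$ are absolute. Put
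$$\delta=n^{-3},\qquad\varepsilon=\delta/3.$$
We call a set of nonzero numbers *separated* if any two of its points satisfy
$$|\zeta-\zeta'|\ge\varepsilon(|\zeta|+|\zeta'|).\tag{4.1}$$

**LEMMA 4.1.** *In proving* (i), *we may assume that* (4.1) *holds whenever $\zeta$ and $\zeta'$ are zeros of different members of the list of real irreducible factors of $P$.*

*Proof.* List the factors, with repetitions, by nondecreasing modulus of their zeros. Multiply the zeros of the $j$th factor by $e^{j\delta}$, and mark the new quantities with a tilde. Moduli belonging to different factors now differ by a factor of at least $e^\delta$. Since $\tanh(\delta/2)\ge\varepsilon$, this gives (4.1).

The formula
$$|z-\zeta|^2=2|z||\zeta|\bigl(\cosh\log|z/\zeta|-\cos\arg(z/\zeta)\bigr)$$
shows that no distance between zeros has decreased. Hence $|R(\rho)|\le|\tilde R(\tilde\rho)|$.

Each zero has moved by at most $2n^{-2}$ times either its old or its new modulus. Moving one zero of $F$ from $\zeta$ to $\tilde\zeta$ adds $(\zeta-\tilde\zeta)F/(z-\zeta)$ to $F$. By Lemma 2.1, this changes $\|F\|_r$ by a factor of at most $1+2/n$ in either direction. Replacing $r=|\rho|$ by $|\tilde\rho|$ increases each norm by a factor between 1 and $e$. Therefore $g(R,\rho)\le e^5\tilde g(\tilde R,\tilde\rho)$, and an order for $\tilde P$ serves for $P$. ∎

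We make this assumption through §6. In particular, the zeros of $P$ are distinct. For $z,\zeta\ne0$ define
$$d(z,\zeta)=\max(|z-\zeta|,\varepsilon|\zeta|),\qquad\mu(z,\zeta)=\max(|z|,|\zeta|),\qquad h=\log(d/\mu).$$
Considering $|z|\ge2|\zeta|$ and $|z|<2|\zeta|$ separately, we find $\varepsilon\mu/2\le d\le2\mu$. Thus $h=O(\log n)$. For a finite set $A$ let
$$D_A(z)=\prod_{\zeta\in A}d(z,\zeta),\qquad J_A(r)=\prod_{\zeta\in A}\max(r,|\zeta|),\qquad H_A(z)=\sum_{\zeta\in A}h(z,\zeta).$$
Then
$$D_A(z)=J_A(|z|)\,e^{H_A(z)},\tag{4.2}$$
$$\left|\frac{F_A(z)}{z-\zeta}\right|\le\frac{D_A(z)}{d(z,\zeta)}\lesssim\frac{D_A(z)}{\mu(z,\zeta)},\qquad\zeta\in A.\tag{4.3}$$
By the $j$th *annulus* we mean the set $2^j\le|z|<2^{j+1}$, $j\in\mathbb Z$.

**LEMMA 4.2.** *The following hold uniformly in $z\ne0$.*

(a) *If $A$ has at most three points in each annulus, then $H_A(z)=O(\log n)$.*

(b) *If $x_i,x_i'$ are the endpoints of disjoint closed real intervals not containing $0$, then*
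$$\sum_i|h(z,x_i)-h(z,x_i')|=O(\log n).$$

*Proof.* (a) At most nine points satisfy $|z|/2<|\zeta|<2|z|$, and each contributes $O(\log n)$. For the other points $d=|z-\zeta|$ and $|h|\le2\min(|z/\zeta|,|\zeta/z|)$. These terms have sum $O(1)$.

(b) It suffices to bound the total variation of $h(z,x)$ on each real half-line. By scaling, let $|z|=1$. For $|x|\le1/2$ we have $h=\log|z-x|$, and for $|x|\ge2$ we have $h=\log|1-z/x|$. These ranges contribute $O(1)$. On $1/2\le\pm x\le2$ the function $d(z,x)$ is convex, with values in $[\varepsilon/2,3]$. So $\log d$ has variation at most $2\log(6/\varepsilon)$ there, while $\log\mu$ has variation $\log2$. ∎

The next lemma allows a conjugate pair to be represented by one point. The representatives are chosen from both half-planes so that their product is nearly symmetric.

**LEMMA 4.3.** *There is a set $Z$, consisting of one zero of each irreducible quadratic factor of $P$, such that $D_Z(\bar z)\approx D_Z(z)$ for all $z\ne0$.*

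*Proof.* We may suppose that there is a quadratic factor. Choose $Z$ to maximize $\Delta(Z)$. Replacing $y\in Z$ by $\bar y$ does not increase $\Delta$, so
$$\prod_{y'\in Z\setminus\{y\}}|y-\bar y'|\le|F_Z'(y)|.\tag{4.4}$$

Fix $z$. Since $\bar Z$ is separated, $d(z,\bar w)=|z-\bar w|$ for all $w\in Z$ with at most one exception. Let $w$ be the exception, or any point of $Z$ if there is none. Put $G=F_{\bar Z\setminus\{\bar w\}}$. Then
$$D_Z(\bar z)=D_{\bar Z}(z)=d(z,\bar w)|G(z)|.$$
By (4.4), the ratio $|G(y)/F_Z'(y)|$ is at most 1 for $y=w$, and at most $|y-\bar y|/|y-\bar w|$ for the other $y\in Z$. By (4.1), it is $\lesssim|y|/\mu(y,w)$ in both cases. Since $\deg G<|Z|$, Lagrange interpolation on $Z$ and (4.3) give
$$D_Z(\bar z)\lesssim D_Z(z)\sum_{y\in Z}\frac{|y|\,\mu(z,w)}{\mu(y,w)\,\mu(z,y)}.$$
Each term of the sum is at most 1. The reverse inequality follows on replacing $z$ by $\bar z$. ∎

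## 5. An extremal function

We need a test, independent of any particular order, for whether a zero may safely remain. For a positive function $W$ on $\mathbb C\setminus\{0\}$ and an integer $t\ge1$, let
$$E_t(W,w)=\sup\left\{\frac{|q(w)|}{W(w)}:\ \deg q<t,\ \ |q(z)|\le W(z)\text{ for all }z\ne0\right\},$$
where $q$ ranges over complex polynomials. This is a finite-degree form of the weighted extremal function of potential theory [9]. Its use here is suggested by Rakhmanov's constrained equilibrium problem [8], but we need no results from either source.

Three properties follow from the definition.

- $E_t(W,w)$ is nondecreasing in $t$.
- If $W\approx W'$, then $E_t(W,w)\approx E_t(W',w)$, by rescaling $q$.
- If $W(\bar z)\approx W(z)$, then $E_t(W,\bar w)\approx E_t(W,w)$, by conjugating the coefficients of $q$ and rescaling.

**LEMMA 5.1.** *Let $Y$ be a separated set of at most $n$ points, ordered as in Lemma* 3.1, *and let $W_Y(z)=D_Y(z)/|z|$. Let $S$ be an initial segment, possibly empty, and let $T=Y\setminus S$ have $t\ge1$ points. Then*

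(a) *$E_t(W_Y,y)\gtrsim1$ for every $y\in T$;*

(b) *$E_t(W_Y,w)\,D_S(w)\lesssim D_S(z)$ whenever $|z|=|w|>0$.*

*Note.* In (b) the point $w$ need not belong to $Y$.

*Proof.* For $y\in T$ and $z\ne0$ we have
$$|F_S(y)|\lesssim D_S(z)\frac{\mu(y,z)}{|z|}.\tag{5.1}$$
This is trivial if $S$ is empty. Otherwise it follows from (2.1), (4.3), Lemma 3.1, and the inequality $|y-\zeta|/\mu(z,\zeta)\le2\mu(y,z)/|z|$. Since $Y$ is separated, we also have
$$W_Y(y)=\varepsilon|F_Y'(y)|=\varepsilon|F_S(y)||F_T'(y)|,\qquad y\in T.\tag{5.2}$$

(a) Let $q(z)=\varepsilon F_S(y)F_T(z)/(z-y)$, which has degree $t-1$. By (5.2), $|q(y)|=W_Y(y)$. By (5.1) and (4.3),
$$|q(z)|\lesssim D_S(z)\frac{\mu(y,z)}{|z|}\cdot\frac{D_T(z)}{\mu(z,y)}=W_Y(z).$$
Dividing $q$ by a fixed power of $n$ makes it admissible.

(b) Let $q$ be admissible. By (5.2), $|q(y)/F_T'(y)|\le|F_S(y)|$ for $y\in T$. Interpolating $q$ on $T$ and using (5.1) and (4.3), we get
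$$|q(w)|\lesssim\sum_{y\in T}D_S(z)\frac{\mu(y,z)}{|z|}\cdot\frac{D_T(w)}{\mu(w,y)}=t\,\frac{D_S(z)}{D_S(w)}\,W_Y(w).$$
Now take the supremum over $q$. ∎

## 6. Deflation by real linear and quadratic factors

We construct a set $Y$ in which most points stand for two zeros of $P$. Conjugate pairs are represented by the set $Z$ of Lemma 4.3. Real zeros are paired with their neighbors. The two members of a real pair are not related by any symmetry, and we shall let the one that must be removed sooner represent both.

In each interval $[2^j,2^{j+1})$ and each interval $(-2^{j+1},-2^j]$, list the real zeros by increasing modulus. Pair the first with the second, the third with the fourth, and so on. A zero left over is called *single*. Each annulus contains at most two single zeros.

A *selection* is a choice of one member of each pair. Fix a selection. For each annulus that contains a pair, let
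$$\lambda_j=\prod\frac{\text{modulus of the selected member}}{\text{smaller modulus in the pair}},$$
where the product is over the pairs in the $j$th annulus. The pairs span disjoint intervals, so $1\le\lambda_j\le4$. Introduce an *auxiliary point* $c_j$ of modulus $2^{j+2}/\lambda_j$. Each annulus contains at most three auxiliary points.

Let $Y$ consist of $Z$, the single zeros, the selected zeros and the auxiliary points. There are no more auxiliary points than pairs, so $|Y|\le n$.

We choose the arguments of the $c_j$ one at a time so that $Y$ is separated. This is possible because a point $y$ violates (4.1) with $c_j$ only if $|c_j-y|<3\varepsilon|c_j|$. Each $y$ therefore excludes an arc of angle at most $10\varepsilon$, and $10\varepsilon n<2\pi$.

Let $Y_0$ be one such set, for the selection that always takes the member of smaller modulus. Put $W_0=W_{Y_0}$.

**LEMMA 6.1.** *For every selection, $W_Y\approx W_0$. Moreover, $W_0(\bar z)\approx W_0(z)$.*

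*Proof.* Lemma 4.2 gives $H_Y-H_{Y_0}=O(\log n)$. By (4.2), it remains to compare $J_Y(r)$ with $J_{Y_0}(r)$.

Group $c_j$ with the selected zeros of the $j$th annulus. The size of this group and the product of its moduli do not depend on the selection, and all its moduli lie in $[2^j,2^{j+2}]$. Its contribution to $J_Y(r)$ is therefore independent of the selection unless $2^j<r<2^{j+2}$. This exception occurs for at most two values of $j$. For each of them, the ratio of the two contributions lies in $[1/\lambda_j,\lambda_j]$. This proves the first assertion.

For the second, note that $d(\bar z,x)=d(z,x)$ for real $x$. Apply Lemma 4.3 to $Z$, and apply (4.2) and Lemma 4.2(a) to the auxiliary points. ∎

By Lemmas 5.1(a) and 6.1, there is an absolute constant $C_0$ such that
$$E_{|T|}(W_0,y)\ge n^{-C_0}\qquad\text{for all }y\in T.\tag{6.1}$$
This holds for *every* selection, every order of $Y$ as in Lemma 3.1, and every final segment $T$. We may therefore use $W_0$ and $C_0$ to make the selection.

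**The order of deflation.**

*Step 1.* For each real zero $x$, let $\tau(x)$ be the least $t\ge1$ with $E_t(W_0,x)\ge n^{-C_0}$, or $\infty$ if there is none. From each pair select a member with the larger value of $\tau$.

*Step 2.* Form $Y$ for this selection and order it as in Lemma 3.1.

*Step 3.* Run through $Y$ in this order. At a point of $Z$, remove its quadratic factor. At a single zero, remove its linear factor. At a selected zero, remove the two linear factors of its pair in succession. At an auxiliary point, do nothing.

We can now prove the main theorem.

**THEOREM 6.1.** *There is an absolute constant $C$ such that, for every real monic polynomial $P$ of degree $n\ge2$ with $P(0)\ne0$, the real irreducible factors of $P$ can be removed in an order with $\Gamma\le n^C$. In particular,*
$$\kappa(Q,\rho)\le n^C\kappa(P,\rho)$$
*for every deflated polynomial $Q$ and every simple zero $\rho$ of $P$ that remains in $Q$.*

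*Proof.* We make the assumption of Lemma 4.1 and use the order above. Suppose that Step 3 has dealt with the initial segment $S$. Put $T=Y\setminus S$ and $t=|T|$. Write $P=RQ$ with $R=F_A$. Let $\rho$ be a zero of $Q$, let $r=|\rho|$, and let $y\in T$ be the point at which $\rho$ will be removed.

We first show that
$$E_t(W_0,\rho)\gtrsim1,\qquad E_t(W_0,\bar\rho)\gtrsim1.\tag{6.2}$$
If $\rho$ is not real, then $\{\rho,\bar\rho\}=\{y,\bar y\}$, and (6.2) follows from (6.1) and the approximate symmetry of $W_0$. If $\rho$ is real, then Step 1 and (6.1) give $\tau(\rho)\le\tau(y)\le t$, and (6.2) follows because $E_t$ is nondecreasing in $t$.

By Lemma 6.1 we may replace $W_0$ by $W_Y$ in (6.2). Lemma 5.1(b) and (4.2) then give, for all $|z|=r$,
$$H_S(\rho)+H_S(\bar\rho)\le H_S(z)+H_S(\bar z)+O(\log n).\tag{6.3}$$

Next we claim that for all $z\ne0$,
$$H_A(z)-H_S(z)-H_S(\bar z)=O(\log n).\tag{6.4}$$
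The points of $S$ contribute to the left side as follows.

- A point $\zeta\in Z$ contributes 0, since $h(\bar z,\zeta)=h(z,\bar\zeta)$.
- A selected zero $x$ with partner $x'$ contributes $h(z,x')-h(z,x)$.
- A single zero $x$ contributes $-h(z,x)$.
- An auxiliary point $c_j$ contributes $-h(z,c_j)-h(\bar z,c_j)$.

Lemma 4.2 bounds the total of each kind, which proves (6.4).

From (6.3), (6.4) and (4.2) we obtain
$$|R(\rho)|\le D_A(\rho)\lesssim D_A(z),\qquad|z|=r.$$
Choose $z$ to maximize $|Q|$ on this circle. Cauchy's estimates give $\|Q\|_r\le(n+1)|Q(z)|$. If $X$ is the set of all zeros of $P$, it follows that
$$|R(\rho)|\,\|Q\|_r\lesssim D_A(z)|Q(z)|\le D_X(z).$$
Let $B=\{\zeta\in X:|z-\zeta|<\varepsilon|\zeta|\}$. Repeated use of Lemma 2.1 gives
$$D_X(z)=|F_{X\setminus B}(z)|\prod_{\zeta\in B}\varepsilon|\zeta|\le(n\varepsilon)^{|B|}\|P\|_r\le\|P\|_r.$$
Hence $g(R,\rho)\lesssim1$.

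It remains to consider a stage at which just one member $x$ of a real pair has been removed. By Lemma 2.1, $g((z-x)R,\rho)\le2n\,g(R,\rho)$, so the bound extends to this stage. The last assertion of the theorem follows from (1.1). ∎

## 7. The roots of unity

Let $P(z)=z^n-1$, $n\ge3$. Every zero has condition number $2/n$.

**LEMMA 7.1.** *Let $P=RQ$ with $\deg Q\ge1$, and let $p$ be the sum of the squares of the zeros of $R$. Then some zero $\rho$ of $Q$ satisfies*
$$g(R,\rho)\ge\tfrac12\|Q\|_1\ge\tfrac12e^{|p|/4}.$$

*Proof.* Let $T$ be the set of zeros of $Q$ and let $m=|T|$. Hadamard's inequality for the Vandermonde determinant gives $\prod_{\rho\in T}|Q'(\rho)|=\Delta(T)^2\le m^m$. Hence some $\rho\in T$ has $|R(\rho)|=n/|Q'(\rho)|\ge1$. Since $\|P\|_1=2$, the first inequality follows.

For $|\zeta|=1$ we have the Fourier series
$$\log|e^{i\varphi}-\zeta|=-\sum_{j\ge1}\frac{\operatorname{Re}(\zeta^je^{-ij\varphi})}{j}.$$
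Also $\sum_{\zeta\in T}\zeta^2=-p$. Thus the mean of $\log|Q(e^{i\varphi})|$ against the probability density $(1+\cos(2\varphi-\arg p))/2\pi$ is $|p|/4$. Since $|Q(e^{i\varphi})|\le\|Q\|_1$, the second inequality follows. ∎

Statement (iii) is now immediate. If the first factor removed is linear, then $\|Q\|_1=n$. If it is $(z-\zeta)(z-\bar\zeta)$, then $n=\|(z-\bar\zeta)Q\|_1\le2\|Q\|_1$.

We turn to the order produced by the real three-stage algorithm. Given the current polynomial $Q=\sum q_iz^i$, let $\beta$ be the positive root of $\sum_{i\ge1}|q_i|\beta^i=|q_0|$. Draw $\theta$ uniformly from $[0,2\pi)$, independently of earlier steps, and put
$$\sigma(z)=(z-\beta e^{i\theta})(z-\beta e^{-i\theta}).$$
Remove the real irreducible factor of $Q$ whose zeros minimize $|\sigma|$. We call the result the *random-shift order*.

The shift is the one prescribed in [4, §9]. By [4, Theorem 7.1], the algorithm converges in exact arithmetic to this factor if the minimizing factor is unique and Stage 2 is sufficiently long. Formula (7.1) below shows that uniqueness holds with probability 1.

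**THEOREM 7.1.** *There is an absolute constant $c>0$ such that, for all large $n$, the random-shift order for $z^n-1$ has $\Gamma\ge e^{cn}$ with probability at least $1-e^{-cn}$.*

*Proof.* Since $Q$ is monic and $|q_0|=1$, we have $\beta\le1$. Put $a=(1+\beta^2)/(2\beta)\ge1$. For $|\rho|=1$ and $x=\operatorname{Re}\rho$,
$$\begin{aligned}|\sigma(\rho)|^2&=\bigl((1+\beta^2)x-2\beta\cos\theta\bigr)^2+(1-\beta^2)^2(1-x^2)\\&=4\beta^2(x-a\cos\theta)^2+\text{a term independent of }x.\end{aligned}\tag{7.1}$$
Let $v$ be the point of $[-1,1]$ nearest to $a\cos\theta$. The step removes the remaining factor whose real part $x$ is nearest to $v$.

Consider the first $K=\lfloor\eta n\rfloor$ steps, where $\eta\le10^{-3}$ will be fixed below and $n\ge1/\eta$. At most $2K$ zeros are missing, so every point of the unit circle is within angle $2\pi(2K+1)/n\le20\eta$ of a remaining zero. Hence $|x-v|\le20\eta$.

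Put $\xi=2x^2-1$. The number $p$ of Lemma 7.1 is real. It changes by $2\xi$ when a pair is removed, and by $\xi=1$ when a real zero is removed. After $K$ steps, therefore,
$$p\ge2\sum_{k=1}^K\xi_k-2.\tag{7.2}$$

Let $\gamma(a)$ be the mean of $2v^2-1$ over $\theta$. It is nondecreasing in $a$, vanishes at $a=1$, and is positive for $a>1$.

Call a step *biased* if $|p|\ge8$ at its start. Write $Q(z)/Q(0)=1+b_1z+b_2z^2+\cdots$. Then $b_1^2-2b_2=-p$, so at a biased step $\max(|b_1|,|b_2|)\ge2$. This forces $\beta\le1/\sqrt2$, and hence $a\ge3/\sqrt8>1$. With $\gamma_0=\gamma(3/\sqrt8)$ we obtain
$$\mathbb E(\xi_k\mid\text{earlier steps})\ge\gamma_0\,\mathbf 1\{\text{step }k\text{ is biased}\}-80\eta.\tag{7.3}$$

Divide the steps into blocks of 17. Let $\omega>0$ be the probability that $|\cos\theta|\ge0.9$ throughout a block. These events are independent for different blocks. In such a block $|x|\ge0.88>\sqrt3/2$, so every step raises $p$ by at least 1. The 17 starting values of $p$ cannot then all lie in $(-8,8)$, and the block contains a biased step. By Hoeffding's inequality, at least $\omega K/20$ steps are biased, except with probability exponentially small in $K$.

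Fix $\eta$ so that also $80\eta\le\gamma_0\omega/40$. Outside the exceptional event, the conditional means in (7.3) have sum at least $\gamma_0\omega K/40$. Since $|\xi_k|\le1$, Azuma's inequality gives $\sum\xi_k\ge\gamma_0\omega K/80$, again except with exponentially small probability. Now apply (7.2) and Lemma 7.1. ∎

*Note.* The bias comes from the conjugate shift. When $\beta<1$, formula (7.1) shows that a uniformly distributed argument favors zeros near the real axis. The theorem is asymptotic, and the program of [4] ends Stage 2 after a weak test, so there is no conflict with the experiments reported there.

## 8. Computational remarks

Suppose that the zeros of $P$ are simple. Suppose also that at each step the computed factor times the computed quotient differs from the current polynomial $Q$ by a polynomial of norm at most $u\|Q\|_r$, for every $r>0$. To first order in $u$, the step changes a zero $\rho$ of $Q$ by a relative amount at most $u\,\kappa(Q,\rho)$. By (1.1), the final relative error in $\rho$ is at most
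$$n\Gamma u\,\kappa(P,\rho)+O(u^2)$$
as $u\to0$ with $P$ fixed. In the orders of Theorems 3.1 and 6.1, each zero thus loses, to first order, only $O(\log n)$ digits beyond those its own condition accounts for.

These orders need not be monotone in modulus. Forward division alone will therefore not in general meet the assumption on a single step, and a scheme such as the composite deflation of [7] is needed.

Our constructions use the zeros, so they are not rules that a zero finder can follow directly. We have not evaluated the constant in Theorem 6.1, and the proof would give a large value. We leave open the best exponent, which lies between 1 and 3 in the complex case. We also leave open whether a shift strategy can achieve polynomial growth without first locating all the zeros.

## REFERENCES

[1] V. ANDRIEVSKII AND F. NAZAROV, *A simple upper bound for Lebesgue constants associated with Leja points on the real line*, arXiv:2111.04607, 2021.

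[2] D. CALVETTI AND L. REICHEL, *On the evaluation of polynomial coefficients*, Numer. Algorithms, 33 (2003), pp. 153–161.

[3] R. IMBACH, V. Y. PAN, C. YAP, I. S. KOTSIREAS AND V. ZADERMAN, *Root-finding with implicit deflation*, arXiv:1606.01396.

[4] M. A. JENKINS AND J. F. TRAUB, *A three-stage algorithm for real polynomials using quadratic iteration*, SIAM J. Numer. Anal., 7 (1970), pp. 545–566.

[5] R. LYONS, *Determinantal probability measures*, Publ. Math. Inst. Hautes Études Sci., 98 (2003), pp. 167–212.

[6] R. NAVARRETE AND D. VISWANATH, *Accuracy and stability of inversion of power series*, IMA J. Numer. Anal., 36 (2016), pp. 421–436.

[7] G. PETERS AND J. H. WILKINSON, *Practical problems arising in the solution of polynomial equations*, J. Inst. Math. Appl., 8 (1971), pp. 16–35.

[8] E. A. RAKHMANOV, *Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable*, Sb. Math., 187 (1996), pp. 1213–1228.

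[9] E. B. SAFF AND V. TOTIK, *Logarithmic Potentials with External Fields*, Springer, Berlin, 1997.

[10] R. SHAH AND J. URSCHEL, *Entry growth in Gaussian elimination*, arXiv:2608.19189, 2026.

[11] V. STRASSEN, *The existence of probability measures with given marginals*, Ann. Math. Statist., 36 (1965), pp. 423–439.

[12] V. TOTIK, *The Lebesgue constants for Leja points are subexponential*, J. Approx. Theory, 287 (2023), 105863.

[13] J. H. WILKINSON, *Rounding Errors in Algebraic Processes*, Prentice-Hall, Englewood Cliffs, N.J., 1963.
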